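\documentclass[12pt]{article}
\usepackage{amssymb}
\parskip \baselineskip
\newcommand{\ra}{\rightarrow}
\newcommand{\ones}{\mathrm{ones}}
\newcommand{\twos}{\mathrm{twos}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Gen}{\mathtt{Gen}}
\newcommand{\thm}[2]{\fbox{\parbox{0.96\textwidth}{{\bf Theorem #1:} #2}}}

\begin{document}
\begin{center}
{\bf A SHORT PROOF THAT THE MODELS OF A HORN FORMULA\\ CAN BE GENERATED COMPACTLY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Wild showed that the $N$ models of a Horn formula with $h\geq 1$ implications or negative clauses on $w$ variables can be generated, packed into disjoint $\{0,1,2,n\}$-valued rows, in time $O(hw+Nh^2w^2)$. We prove this with a four-line recursion that has one splitting rule and one invariant: the smallest member of the current row is a model. The same proof gives the better bound $O(hw+Rh^2w)$, where $R\leq N$ is the number of rows that the recursion delivers.}
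\end{quote}

{\bf 1. Introduction}

We begin with the running example of [W1]. It asks for all $X\subseteq\{1,\ldots,6\}$ that obey
$$\{1,2,3\}\ra\{5,6\},\qquad \{3,4,5\}\ra\{6\},\qquad \{1,3,6\}\ra\{\bot\}.$$
Here $A\ra B$ demands that $X$ contain $B$ whenever it contains $A$, and $\bot$ is a symbol that no $X$ contains. The $49=32+12+3+2$ solutions fit into four disjoint rows:

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|} \hline
$\rho_1=$ & $2$ & $2$ & $0$ & $2$ & $2$ & $2$\\ \hline
$\rho_2=$ & $0$ & $2$ & $1$ & $n$ & $n$ & $2$\\ \hline
$\rho_3=$ & $1$ & $0$ & $1$ & $n$ & $n$ & $0$\\ \hline
$\rho_4=$ & $0$ & $2$ & $1$ & $1$ & $1$ & $1$\\ \hline
\end{tabular}

Table 1
\end{center}

A row is a pattern for characteristic vectors. An entry $2$ is unrestricted, and a group of $n$'s may be filled with anything except all $1$'s.

The main result of [W1], its Theorem 2, says that an adaptation of the {\it Horn $n$-algorithm} finds such a table, and from it all $N$ models, in time $O(hw+Nh^2w^2)$. The table is the essential part, since listing Horn models one at a time is classical. The proof in [W1] distinguishes seven cases to impose a constraint on a row, possibly splitting the row into many sons. It then tests each son for feasibility and feeds the outcome into a general theorem on the principle of exclusion.

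Most of this becomes unnecessary if one first shrinks the row until its smallest member $Y$ is a model. After that, at most one cut per implication leaves a row around $Y$ that consists entirely of models. The at most $h$ pieces that were cut off are rows too, and are treated in the same way.

The article is arranged as follows. Section 2 sets up closures and rows. Section 3 derives Table 1 by hand. Section 4 proves the theorem, using Section 2 only. Section 5 adds two supplements, on models of cardinality at most $k$ and on the number of rows. Section 6 compares the proof with earlier work and records what is borrowed.

{\bf 2. On closures and rows}

Let $W=\{1,\ldots,w\}$ and $\bot\notin W$. An {\it implication} $A\ra B$ is a pair of disjoint sets $A\subseteq W$ and $B\subseteq W\cup\{\bot\}$. A set $X$ {\it satisfies} it if $A\not\subseteq X$ or $B\subseteq X$. A {\it Horn $h$-formula} is a list of implications $A_i\ra B_i$ $(1\leq i\leq h)$, and a {\it model} is a subset of $W$ that satisfies all of them. This covers the formulae $\Sigma\cup\Theta$ of [W1], because the negative clause ``$A\not\subseteq X$'' is the implication $A\ra\{\bot\}$. Throughout $h,w\geq 1$, and time is measured on a unit-cost random access machine.

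The {\it closure} $\cl(U)\subseteq W\cup\{\bot\}$ arises from $U\subseteq W$ by adding $B_i$ whenever $A_i$ is present, for as long as possible. By construction:
\begin{enumerate}
\item[(1)] The set $\cl(U)$ satisfies all implications, and is contained in every model that contains $U$.
\end{enumerate}
It is computed in time $O(hw)$ in the standard way [BB], [DG]. Keep, for each $i$, the number of elements still missing from $A_i$. Each element that arrives updates at most $h$ counters, and each $B_i$ is added at most once, when its counter is zero.

A {\it row} $r$ is given by a set $\ones(r)\subseteq W$ and some pairwise disjoint nonempty subsets of $W\setminus\ones(r)$, its {\it bubbles}. We identify $r$ with the family
$$\{X\subseteq W:\ X \mbox{ contains } \ones(r) \mbox{ but contains no bubble}\},$$
whose smallest member is $\ones(r)$. The remaining elements of $W$ form $\twos(r)$. These are exactly the $\{0,1,2,n\}$-valued rows of [W1], an entry $0$ being a bubble with one element. The {\it blocks} of $r$ are its bubbles and the set $\twos(r)$. Each element of $W\setminus\ones(r)$ lies in exactly one block.

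Any $S\subseteq W$ cuts $r$ into two disjoint parts:
$$r^+(S):=\{X\in r:\ S\subseteq X\},\qquad r^-(S):=\{X\in r:\ S\not\subseteq X\}.$$
\begin{enumerate}
\item[(2)] If $S$ contains no bubble, then $r^+(S)$ is a row. Indeed, move the elements of $S$ to the ones. No bubble becomes empty.
\item[(3)] If $S$ is a nonempty subset of a block $C$, then $r^-(S)$ is a row with the same ones as $r$. Indeed, make $S$ a bubble and let the elements of $C\setminus S$ be twos. If $C$ was a bubble, its condition $C\not\subseteq X$ is implied by $S\not\subseteq X$.
\end{enumerate}
We store a row as a vector of $w$ labels. Both operations then take time $O(w)$, and so does testing whether a given set contains a bubble.

{\bf 3. The algorithm -- by example}

Take the formula of Section 1 and the row $(2,2,2,2,2,2)$. Its smallest member $\emptyset$ is a model. To secure the first implication we cut along $S=\{1,2,3\}$, keep $(n,n,n,2,2,2)$, and set $(1,1,1,2,2,2)$ aside. The second premise meets the new bubble in $S=\{3\}$. So we keep $(2,2,0,2,2,2)$ and set $(n,n,1,2,2,2)$ aside. The third premise contains the bubble $\{3\}$ and needs no cut. We have found $\rho_1$.

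For each row set aside we compute the closure $Y$ of its ones. If $Y$ is not in the row, the row is dropped. Otherwise $Y$ becomes its set of ones and we cut as before. Table 2 shows the whole run.

\begin{center}
\begin{tabular}{|c|c|c|c|} \hline
row & $Y$ & cuts $S$ & output\\ \hline
$(2,2,2,2,2,2)$ & $\emptyset$ & $\{1,2,3\},\ \{3\}$ & $\rho_1$\\
$(1,1,1,2,2,2)$ & contains $\bot$ & & \\
$(n,n,1,2,2,2)$ & $\{3\}$ & $\{4,5\},\ \{1\}$ & $\rho_2$\\
$(n,n,1,1,1,2)$ & $\{3,4,5,6\}$ & $\{1\}$ & $\rho_4$\\
$(1,0,1,1,1,1)$ & contains $\bot$ & & \\
$(1,0,1,n,n,2)$ & $\{1,3\}$ & $\{6\}$ & $\rho_3$\\
$(1,0,1,n,n,1)$ & contains $\bot$ & & \\ \hline
\end{tabular}

Table 2
\end{center}

{\bf 4. The algorithm -- in general}

Say that $r$ {\it settles} $A\ra B$ if $B\subseteq\ones(r)$ or $A$ contains a bubble of $r$. In that case all members of $r$ satisfy $A\ra B$. The procedure $\Gen(r)$ works on its own copy of $r$:
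\begin{enumerate}
\item[1.] Put $Y:=\cl(\ones(r))$. If $Y\notin r$, return.
\item[2.] Put $r:=r^+(Y)$.
\item[3.] For $i=1,\ldots,h$, if $r$ does not settle $A_i\ra B_i$:\\
\hspace*{.6cm} choose a block $C$ with $S:=A_i\cap C\neq\emptyset$, call $\Gen(r^+(S))$, and put $r:=r^-(S)$.
\item[4.] Output $r$.
\end{enumerate}

\thm{1}{For a Horn $h$-formula on $w$ variables with $N$ models, $\Gen(2,\ldots,2)$ outputs $R\leq N$ disjoint $\{0,1,2,n\}$-valued rows whose union is the set of all models. It takes time $O(hw+Rh^2w)$. Writing out the models individually takes a further $O(Nw)$. In particular the total time is $O(hw+Nh^2w^2)$.}

{\it Proof.} We show by induction on $w-|\ones(r)|$ that the rows output during $\Gen(r)$ partition the set of models in $r$.

By (1), every model in $r$ contains $Y$. If $Y\notin r$, then $Y$ contains $\bot$ or a bubble, so $r$ has no model and line 1 rightly returns. Otherwise $Y$ is a model, and line 2 yields a row by (2) without losing any model. From then on $\ones(r)=Y$, by (3).

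Suppose that in line 3 the row $r$ does not settle $A_i\ra B_i$. Then $B_i\not\subseteq Y$. {\it Because $Y$ is a model}, it follows that $A_i\not\subseteq Y$, and so some block $C$ meets $A_i$. Since $A_i$ contains no bubble, neither does $S$. Thus $r$ is the disjoint union of the rows $r^+(S)$ and $r^-(S)$, by (2) and (3). The first has more ones than $r$, so by induction the subcall partitions its models. The second, which we keep, has the bubble $S\subseteq A_i$.

Hence after round $i$ all members of $r$ satisfy $A_i\ra B_i$. As $r$ only shrinks, the row output in line 4 consists of models. They are exactly the models not passed to a subcall, which completes the induction. Rows are nonempty, so $R\leq N$.

Apart from its subcalls, a call costs $O(hw)$: one closure and $O(h)$ row operations. A call that gets past line 1 outputs one row of its own and makes at most $h$ subcalls. Any other call makes none. So there are at most $1+Rh$ calls, of total cost $O(hw+Rh^2w)$.

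To write out a row, start from its ones and add further elements in increasing order, depth first, never completing a bubble. This visits each member once and nothing else. At each member, finding the admissible next elements costs $O(w)$. \hfill$\blacksquare$

{\bf 5. Small models, and the number of rows}

The same recursion yields [W1, Thm.~3], again saving a factor $w$.

\thm{2}{For a Horn $h$-formula on $w$ variables and an integer $0\leq k\leq w$, the $N_k$ models $X$ with $|X|\leq k$ can be generated in time $O(hw+N_kh^2w)$.}

{\it Proof.} Let line 1 also return when $|Y|>k$. No wanted model is lost, since every model in $r$ contains $Y$. Each output row now contains a wanted model, namely its $Y$. So at most $N_k$ rows are output, and there are at most $1+N_kh$ calls. When writing out a row, stop adding elements at cardinality $k$. \hfill$\blacksquare$

The only bound on the number of rows in [W1] is $R\leq N$, which by itself does not promise any compression. The next bound is crude, but it does not depend on $w$.

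\thm{3}{For every Horn $h$-formula, $\Gen(2,\ldots,2)$ outputs at most $(h+1)!$ rows.}

{\it Proof.} Each output row descends from $(2,\ldots,2)$ through a chain of applications of line 2 and of cuts. At each cut the chain takes a {\it plus step} to $r^+(S)$ or a {\it minus step} to $r^-(S)$. Along a chain the ones can only grow, and a bubble may shrink but never vanishes. So a settled implication stays settled. Hence the cuts occur in weakly increasing order of $i$, and a minus step for $i$ is the last cut for $i$.

Only a minus step can raise the number of bubbles, and it does so by at most one. At the first cut for $i$ there are therefore at most $i-1$ bubbles, and so at most $i$ blocks. Each plus step for $i$ lowers the number of blocks meeting $A_i$, and line 2 does not raise it. Thus the number $a_i$ of plus steps for $i$ lies in $\{0,\ldots,i\}$.

Two different chains part at a cut for some $i$, and the one taking the plus step has the larger $a_i$. So $(a_1,\ldots,a_h)$ determines the chain, and $R\leq 2\cdot 3\cdots(h+1)$. \hfill$\blacksquare$

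{\bf 6. Placing the proof among earlier work}

{\bf 6.1 What is borrowed and what is saved}

The rows are Wild's. So is the cut along the intersection of a premise with a block: our $r^-(S)$ and $r^+(S)$ correspond to $r[n]$ and $r[1]$ in [W1, Sec.~3 and 5]. Line 1 is his feasibility test.

The difference is line 2. In [W1] the closure serves as a test and is then forgotten, whereas we keep it as the smallest member of the row. This has three effects.
\begin{enumerate}
\item[(i)] An unsettled premise never lies inside the ones. So Cases 2, 3 and 6 of [W1] cannot occur.
\item[(ii)] The part $r^-(S)$ is always feasible, because it contains $Y$. So one cut replaces the many-way splitting of Cases 4 and 7.
\item[(iii)] Every call on a feasible row outputs a row. So the count $1+Rh$ replaces the general Theorem 1 of [W1].
\end{enumerate}
A leaner form of that general theorem appears in [W2, Thm.~1], but it assumes a mechanism that splits a row into feasible sons. The Horn theorem is still applied with the bound $O(Nh^2w^2)$ in [W3]. We do not treat the principle of exclusion for other constraints, nor the results of [W1] on counting or on cardinality exactly $k$.

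{\bf 6.2 Recovering the original rows}

In our example $\Gen$ finds the same rows as the Horn $n$-algorithm, but we do not claim this in general. If precisely those rows are wanted, Section 2 also supplies them within Wild's bound. Process pairs $(r,i)$ recursively, starting from $((2,\ldots,2),1)$. Drop the pair if $\cl(\ones(r))\notin r$. Otherwise apply the first rule that fits:
\begin{enumerate}
\item[(a)] If $i>h$, output $r$.
\item[(b)] If $r$ settles $A_i\ra B_i$, process $(r,i+1)$.
\item[(c)] If $A_i\subseteq\ones(r)$, process $(r^+(B_i),i+1)$. Here (2) applies because $B_i\subseteq\cl(\ones(r))\in r$.
\item[(d)] Choose $S$ as in line 3, taking bubbles before the twos. Process $(r^-(S),i+1)$ and $(r^+(S),i)$.
\end{enumerate}
In (d) the row $r^+(S)$ still does not settle $A_i\ra B_i$. Repeating (d) and finishing with (c) thus produces the feasible ones among the sons $r[n],r[1,n],\ldots,r({\tt easy})$ of [W1, Sec.~5]. So the final rows agree, provided implications and bubbles are taken in the same order.

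Each step raises $i$ or $|\ones(r)|$, so the recursion has depth at most $h+w$. A pair that is not dropped has a model in its row, and hence lies on the path to one of the $R'\leq N$ output rows. It has at most two successors. The total cost is therefore $O(hw+R'(h+w)hw)$, which is $O(hw+Nh^2w^2)$.

{\bf 6.3 Generating models one at a time}

The shape of $\Gen$ is familiar. Taking one solution and partitioning the others into subproblems is Lawler's scheme [L]. Closing a set and then branching on single elements underlies Close-by-One [K] and the algorithm analysed in [BHPW]. We branch on pieces of premises instead.

Branching on variables with a Horn satisfiability test [DI], [CH] lists the models in time $O(hw+Nhw^2)$. That meets the time bound of [W1], and is better than our bound when $h$ is much larger than $w$ and $R$ is close to $N$. But it gives no compression, and allowing entries $2$ does not make up for the bubbles.

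To see this, let $W$ be the union of $h$ disjoint negative clauses of size $m\geq 2$. There are $(2^m-1)^h$ models, of which $m^h$ are maximal. A $\{0,1,2\}$-valued row of models has a largest member, so it contains at most one maximal model. Hence at least $m^h$ such rows are needed. On this formula all $h$ subcalls of $\Gen(2,\ldots,2)$ return in line 1, and the output is a single row.

{\bf References}
\begin{enumerate}
\item[{[BB]}] C. Beeri, P.A. Bernstein, Computational problems related to the design of normal form relational schemas, ACM Trans. Database Syst. 4 (1979) 30-59.
\item[{[BHPW]}] M. Boley, T. Horv\'ath, A. Poign\'e, S. Wrobel, Listing closed sets of strongly accessible set systems with applications to data mining, Theoretical Computer Science 411 (2010) 691-700.
\item[{[CH]}] N. Creignou, J.-J. H\'ebrard, On generating all solutions of generalized satisfiability problems, RAIRO Inform. Th\'eor. Appl. 31 (1997) 499-511.
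\item[{[DG]}] W.F. Dowling, J.H. Gallier, Linear-time algorithms for testing the satisfiability of propositional Horn formulae, J. Logic Programming 1 (1984) 267-284.
\item[{[DI]}] R. Dechter, A. Itai, Finding all solutions if you can find one, Tech. Report, University of California, Irvine 1992.
\item[{[K]}] S.O. Kuznetsov, A fast algorithm for computing all intersections of objects in a finite semi-lattice, Automatic Documentation and Mathematical Linguistics 27 (1993) 11-21.
\item[{[L]}] E.L. Lawler, A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem, Management Science 18 (1972) 401-405.
\item[{[W1]}] M. Wild, Compactly generating all satisfying truth assignments of a Horn formula, J. Satisfiability, Boolean Modeling and Computation 8 (2012) 63-82. Our numbering follows arXiv:1012.1769.
\item[{[W2]}] M. Wild, ALLSAT compressed with wildcards. Part 1: Converting CNF's to orthogonal DNF's, arXiv:1608.08472.
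\item[{[W3]}] M. Wild, Compression with wildcards: Enumerating specific induced subgraphs, and packing them as well, arXiv:2412.01540.
\end{enumerate}
\end{document}
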